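\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\cre}{\operatorname{cr}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\lm}{\{\!\!\{}
\newcommand{\rmm}{\}\!\!\}}

\title{No Better Than Counting Edges\\[.3cm]
\large The Planted-Clique Threshold of Message-Passing Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-Passing Graph Neural Networks (MP-GNNs) with logarithmic aggregations are known to
induce only polynomially many equivalence classes. Such a count does not rule out any yes/no
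task. We determine what these networks achieve on the planted clique problem. For every
$k\le n^{1/2-\varepsilon}$, their advantage in telling $G(n,1/2)$ from $G(n,1/2)$ with a
planted $k$-clique is at most $(1+o(1))\binom k2/(\sqrt\pi\,n)$. Counting the edges attains
this bound. Three iterations of Color Refinement solve the problem already for $k=3\log_2 n$.

The proof uses only the fixed depth and the output length of the aggregations. It applies to
every constant-round protocol in the broadcast congested clique, on undirected graphs, that
writes at most $n^{2-\varepsilon}/k^2$ bits in total. This budget is optimal up to the factor
$n^{\varepsilon}$ and logarithmic factors. The earlier bound for that model concerns directed
graphs and $k\le n^{1/4-\varepsilon}$.
\end{abstract}

\section{Introduction}
A Message-Passing Graph Neural Network (MP-GNN) \cite{gilmer} processes a graph in a fixed
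number of layers. In each layer, every vertex receives a message from each neighbor, compresses
these messages with an aggregation function, and updates its value using the result. The
standard yardstick for these networks is Color Refinement (CR), which follows the same scheme
without compression. An MP-GNN of depth $m$ distinguishes no more than $m$ iterations of CR,
denoted CR$^{(m)}$, do \cite{morris,xu}.

In \cite{rosenbluth}, Rosenbluth quantifies the effect of the compression. He introduces the
class of \emph{logarithmic} aggregations, which includes sum, maximum, selection and binning.
On $n$-vertex graphs, a network built from them obtains $O(\log n)$ bits at each vertex. It
therefore induces $\operatorname{poly}(n)$ equivalence classes, whereas CR$^{(2)}$ induces
exponentially many.

This rules out targets that take superpolynomially many values. A binary classification task,
however, has two values, and a learned model only needs to be correct on typical inputs. It
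remains to ask whether the lost information is ever needed for such a task, and how much a
network can do without it.

We answer this for the \emph{planted clique} problem \cite{jerrum,kucera}: decide whether a
graph was drawn from $G(n,1/2)$, or from $G(n,1/2)$ with a clique added on $k$ random vertices.
CR poses no obstacle here, because it identifies almost all graphs \cite{bes}. Polynomial-time
algorithms are known for $k=\Omega(\sqrt n)$ \cite{aks}. Below $\sqrt n$ there are lower bounds
for sum-of-squares relaxations \cite{barak} and, in a bipartite variant, for statistical queries
\cite{feldman}. Neither model captures an arbitrary aggregation, which may evaluate any
function of a neighborhood exactly.

In \cite{loukas,aamand}, communication arguments bound the resources that an MP-GNN needs to
tell graphs apart or to simulate CR. In \cite{amir,bravo}, fixed networks are shown to match CR
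by computing with exact real numbers, and \cite{kojelis} obtains this with rational weights
under Schanuel's conjecture. These constructions place no limit on the bits held by a vertex.

In \cite{chen}, the work closest to ours, Chen and Grossman study the broadcast congested
clique. There, each vertex knows its own row of the adjacency matrix and writes on a common
blackboard. They show that $n^{o(1)}$ one-bit rounds cannot detect a clique of size
$n^{1/4-\varepsilon}$ in a \emph{directed} random graph. Their proof relies on the rows being
independent once the clique is fixed. In an undirected graph each edge is seen by both of its
endpoints, and this independence is lost.

In \cite{rashtchian}, detection is shown to require $\tilde\Omega(n^2/k^4)$ linear sketching
queries, and hence $\tilde\Omega(n/k^4)$ matrix--vector products. Streaming bounds with the same
dependence on $k$ are proved in \cite{garg}. A single GNN layer produces at least $n$ bits, so
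these bounds also say nothing about GNNs beyond $k=n^{1/4}$. The bound $\tilde\Theta(n^2/k^2)$
of \cite{racz} is for queries to single edges, and does not allow computing all the degrees.

\subsubsection*{New Results}
Write $\Adv_k(f)$ for the total variation distance between the distributions of $f(G)$ without
and with a planted $k$-clique. Fix $\varepsilon>0$ and let $2\le k\le n^{1/2-\varepsilon}$.
\begin{enumerate}
\item No MP-GNN $N$ with logarithmic aggregations is asymptotically better than counting edges
(Corollary~\ref{cor:gnn}). Formally,
\[
\Adv_k(N)\le(1+o(1))\frac{\binom k2}{\sqrt\pi\,n},\qquad
\Adv_k(\text{number of edges})\ge(1-o(1))\frac{\binom k2}{\sqrt\pi\,n}.
\]
Nor can $N$ pick out clique vertices asymptotically better than a random guess. In contrast,
$\Adv_k(\mathrm{CR}^{(3)})=1-o(1)$ once $k\ge3\log_2n$.
\item The same bounds hold for every constant-round broadcast protocol on undirected graphs
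that writes at most $n^{2-\varepsilon}/k^2$ bits in total (Theorem~\ref{thm:main}). They also
hold with any $k$-vertex graph planted in place of the clique. For cliques with
$k\ge10\log_2n$, one round and $O(n^2\log^2n/k^2)$ bits suffice.
\end{enumerate}
Nagda and Raghavendra \cite{nagda} prove that counting edges is optimal among polynomial-time
tests, assuming the planted clique conjecture. Our results are unconditional and do not restrict
running time. They do require a fixed number of rounds, so in that one parameter they are
weaker than the directed bound of \cite{chen}.

\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$. Double braces denote multisets, and $\avg$ denotes a uniform average.
We identify a simple undirected graph on $[n]$ with its \emph{signs} $X=(X_{uv})$, one for each
unordered pair. Here $X_{uv}=1$ for an edge and $X_{uv}=-1$ otherwise. The \emph{row} of $v$ is
$X_v=(X_{uv})_{u\ne v}$. For $U\subseteq[n]$, we write $X[U]$ for the signs of the pairs inside
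$U$. All vertices have initial feature $1$.

\subsubsection*{Message-Passing Graph Neural Network}
An MP-GNN $N$ of depth $m$ starts from $v^{(0)}=1$ and computes, for $t\in[m]$, the rational
vectors
\[
a^{(t)}_v=\operatorname{agg}_t\lm\operatorname{msg}_t(v^{(t-1)},u^{(t-1)}):X_{uv}=1\rmm,
\qquad v^{(t)}=\operatorname{comb}_t(v^{(t-1)},a^{(t)}_v).
\]
A readout may then apply a function to the final values. Following \cite{rosenbluth}, the
\emph{information complexity} $L_N(n)$ is the largest bit-length of
$(a_v^{(1)},\dots,a_v^{(m)})$ over all vertices of all $n$-vertex graphs.

We need only one property of logarithmic aggregations, the main lemma of \cite{rosenbluth}:
if all aggregations of $N$ are logarithmic, and its message and combination functions are ReLU
networks with rational weights, then $L_N(n)=O(\log n)$.

\subsubsection*{Color Refinement}
Set $\cre^{(0)}(v)=1$ and
$\cre^{(t)}(v)=(\cre^{(t-1)}(v),\lm\cre^{(t-1)}(u):X_{uv}=1\rmm)$. The output of CR$^{(t)}$ is
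the multiset of the colors $\cre^{(t)}(v)$.

\subsubsection*{Planted Patterns}
A \emph{pattern} $\theta$ assigns a value $\theta_{ij}\in\{-1,0,1\}$ to each unordered pair in
$[k]$. For an injection $s:[k]\to[n]$, and a graph $F$ on a subset of $[k]$, define
\[
\Lambda_\theta=\prod_{i<j}(1+\theta_{ij}X_{s_is_j}),\qquad
\chi_F=\prod_{ij\in E(F)}X_{s_is_j}.
\]
To \emph{plant $\theta$ at $s$}, set $X_{s_is_j}=\theta_{ij}$ whenever $\theta_{ij}\ne0$, and
draw all other signs independently and uniformly. The resulting distribution has density
$\Lambda_\theta$ with respect to $G(n,1/2)$.

Let $\E_\theta$ denote expectation when $\theta$ is planted at a uniformly random $s$. Thus
$\E_0$ corresponds to $G(n,1/2)$. For a function $f$ on graphs, put
\[
\Adv_\theta(f)=\sup_{0\le\varphi\le1}\big(\E_\theta\,\varphi(f(X))-\E_0\,\varphi(f(X))\big).
\]
The all-ones pattern gives $\Adv_k$. For an MP-GNN, $f(X)$ consists of the final values of all
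vertices together with the readout.

\subsubsection*{Hypercontractivity}
If $g$ is a polynomial of degree at most $c$ in independent uniform signs and $q\ge2$, then
$\|g\|_q\le(q-1)^{c/2}\|g\|_2$ \cite[Theorem 9.21]{odonnell}.

\section{Hidden by Aggregation}
We first view an MP-GNN as a broadcast protocol. We then expand the planted density by a
depth-first search through the pattern. When the search finishes a vertex, that vertex can be
averaged over the graph, which gains a factor $n^{-1/2}$ whatever the protocol does. This
handles every term in which the search stays shallow.

The other terms contain the product of the signs along a long path. A short transcript predicts
this product very poorly for most paths, but the planted paths might be exceptional. To exclude
this, we show that the prediction after round $t$ can be bounded using only a third of the rows
and the transcript of round $t-1$. By induction, that information does not single out the
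planted paths.

\subsubsection*{Broadcast Protocols}
\begin{definition}[Protocol]
In round $t\in[m]$ of an \emph{$m$-round protocol}, each vertex $v$ writes a message
$M_{t,v}=f_{t,v}(X_v,\Pi_{t-1})$. Here $f_{t,v}$ is an arbitrary function,
$\Pi_t=(M_{r,v})_{r\le t,\,v\in[n]}$ is the \emph{transcript} after $t$ rounds, and $\Pi_0$ is
empty. The protocol has \emph{cost at most $B$} if $\Pi_m$ takes at most $2^B$ values.
\end{definition}

\begin{lemma}\label{lem:protocol}
The final values and the readout of an MP-GNN $N$ of depth $m$ are determined by the transcript
of an $m$-round protocol of cost $O(nL_N(n))$.
\end{lemma}
\begin{proof}
Let $M_{t,v}=a_v^{(t)}$. Inductively, $\Pi_{t-1}$ determines all values $u^{(t-1)}$, so $X_v$
and $\Pi_{t-1}$ determine $a_v^{(t)}$. Each vertex has $2^{O(L_N(n))}$ possible message
sequences.
\end{proof}

The next lemma is a form of the rectangle property from communication complexity. It is the
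only place where we use that a vertex sees just its own row.

\begin{lemma}\label{lem:local}
Fix $U\subseteq[n]$ and $t\in[m]$. Suppose that $X[U]$ is uniform and independent of the other
signs. Given the other signs and $\Pi_t$, the vector $X[U]$ is uniform on a set $\mathcal A$.
This set is a function of $U$, $(X_v)_{v\in U}$ and $\Pi_{t-1}$, and the function depends only
on the protocol.
\end{lemma}
\begin{proof}
The event $\Pi_t=\pi$ is the conjunction of the conditions
$f_{r,v}(X_v,\pi_{r-1})=\pi_{r,v}$ for $r\le t$ and $v\in[n]$. Those with $v\notin U$ do not
involve $X[U]$. Let $\mathcal A$ be the set of values of $X[U]$ that satisfy those with
$v\in U$. It is determined by the signs between $U$ and its complement, by $\Pi_{t-1}$, and by
the messages $M_{t,v}=f_{t,v}(X_v,\Pi_{t-1})$ for $v\in U$.
\end{proof}

The cost enters through the following estimate, which is in the spirit of Lata{\l}a's bounds for
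Gaussian chaoses \cite{latala}. A direct proof is in the appendix.

\begin{lemma}\label{lem:path}
Let $A_0,\dots,A_L\subseteq[n]$ be disjoint sets of size $h$, and let the signs between
consecutive sets be independent and uniform. Let $B\ge n$, and let $\mathcal S$ be a fixed
family of at most $2^B$ functions $a:A_0\times\dots\times A_L\to[-1,1]$. Then
\[
\E\max_{a\in\mathcal S}\Big|\avg_{p}\,a(p)\prod_{j=1}^LX_{p_{j-1}p_j}\Big|
\le\Big(\frac{12B}{h^2}\Big)^{L/2}+Ln^Le^{-B}.
\]
\end{lemma}

From here through Theorem~\ref{thm:main}, fix $m$ and $\varepsilon>0$, and put
$\eta=\varepsilon/4$. We consider an $m$-round protocol of cost at most $B$, where
\begin{equation}\label{eq:range}
k\ge2,\qquad B\ge n,\qquad k^2B\le n^{2-\varepsilon}.
\end{equation}
In particular $k/\sqrt n\le n^{-2\eta}$. All asymptotic bounds are for $n\to\infty$. They may
depend on $m$, $\varepsilon$ and the parameters called constants, and are uniform in everything
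else. A quantity is \emph{negligible} if it is $O(n^{-d})$ for every constant $d$.

\subsubsection*{Views}
The induction concerns an observer who sees more than the transcript.

\begin{definition}[View]
Let $T\subseteq[k]$ and let $\theta$ be a pattern. Draw $(U,s)$ uniformly among the pairs with
$U\subseteq[n]$, $|U|=\lfloor n/3\rfloor$, $s:[k]\to[n]$ injective, and $s^{-1}(U)=T$. Then plant
$\theta$ at $s$. We write $\E^T_\theta$ for expectation in this experiment. The \emph{$t$-view}
is
\[
\big(U,\ s|_T,\ (X_v)_{v\in U},\ \Pi_t\big).
\]
A \emph{$(T,t)$-test} is a function of the $t$-view with values in $[0,1]$.
\end{definition}

By symmetry, $s$ on its own is a uniform injection in this experiment. Let $\theta^\circ$ be
the pattern that agrees with $\theta$ on pairs meeting $T$ and is $0$ elsewhere. This part of
the pattern changes probabilities only by a constant factor, even for an observer who sees the
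whole graph. The proof is in the appendix.

\begin{lemma}\label{lem:star}
Let $\ell$ be a constant and $|T|\le\ell$. For every function $\varphi$ of $(U,s|_T,X)$ with
values in $[0,1]$,
\[
\E^T_{\theta^\circ}\varphi\le(1+o(1))\,2^{\binom{|T|}2}\,\E^T_0\varphi+\text{negligible}.
\]
\end{lemma}

\subsubsection*{Depth-First Expansion}
\begin{definition}[Term]
Fix $T\subseteq[k]$ and integers $L,L'\ge2$. A \emph{term} is a triple $(F,P,\theta')$ with the
following properties.
\begin{enumerate}
\item $F$ is a rooted tree on at least two vertices of $[k]\setminus T$.
\item $P$ is either empty or a path in $F$ that starts at the root. The vertices in
$C=V(F)\setminus V(P)$ are called \emph{closed}.
\item $\theta'$ is a pattern that vanishes on the edges of $F$, and on every pair with one end
in $C$ and the other outside $V(F)\cup T$.
\end{enumerate}
The \emph{size} of the term is $|V(F)|$. The term is \emph{finished} if $P$ is empty, and
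\emph{long} if $P$ has $L$ edges. It is \emph{wide} if it is neither and $|C|=L'$.
\end{definition}

\begin{lemma}\label{lem:expand}
Let $L,L'\ge2$ be constants. For every $\theta$ and $T$ there is an identity, valid for all $s$
and $X$,
\[
\Lambda_\theta=\Lambda_{\theta^\circ}+\sum_{(F,P,\theta')}\pm\,\chi_F\Lambda_{\theta'},
\]
in which every term is finished, long or wide, and has size at most $L+L'$. There are $O(k^r)$
terms of size $r$, and at most $\binom k2$ terms of size $2$.
\end{lemma}
\begin{proof}
We use the telescoping identity
\begin{equation}\label{eq:tele}
\prod_j(1+y_j)=1+\sum_jy_j\prod_{j'<j}(1+y_{j'}).
\end{equation}
Apply it to the nontrivial factors of $\Lambda_\theta$ whose pairs avoid $T$. This gives
$\Lambda_{\theta^\circ}$ and at most $\binom k2$ initial terms, in each of which $F=P$ is a
single edge.

Suppose that a term is not yet finished, long or wide, and let $i$ be the last vertex of $P$.
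Apply \eqref{eq:tele} to the nontrivial factors of $\Lambda_{\theta'}$ indexed by pairs $ij$
with $j\notin V(F)\cup T$. Two kinds of summands arise.
\begin{itemize}
\item In the first summand all these factors have disappeared. We remove $i$ from $P$, so that
it becomes closed.
\item In the summand indexed by $j$, the factor of $ij$ is replaced by $\pm X_{s_is_j}$. We
append $j$ and the edge $ij$ to both $F$ and $P$.
\end{itemize}
In either case, $\theta'$ changes only by setting entries to $0$, and the result is again a
term.

The path never exceeds $L$ edges, and a term is expanded only while $|C|<L'$. Hence the process
stops, with all sizes at most $L+L'$. A final term of size $r$ is determined by the ordered list
of its vertices and a word of at most $2r$ letters recording the two kinds of steps. This gives
$O(k^r)$ terms. A final term of size $2$ arises from an initial term in only one way, by closing
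both vertices.
\end{proof}

\subsubsection*{Main Result}
The main lemma extends Lemma~\ref{lem:star} to arbitrary patterns, for observers who are
limited to a view.

\begin{lemma}\label{lem:main}
Let $0\le t\le m$, and let $\ell\ge0$ and $D\ge1$ be constants. For all sufficiently large $n$,
every $T$ with $|T|\le\ell$, every pattern $\theta$, and every $(T,t)$-test $\varphi$,
\[
\E^T_\theta\varphi\le(1+o(1))\,2^{\binom{|T|}2}\,\E^T_0\varphi+n^{-D}.
\]
\end{lemma}
\begin{proof}
We use induction on $t$, proving the claim for all $\ell$ and $D$ at each step. A pair that
avoids $T$ is planted outside the rows of $U$. So the $0$-view has the same distribution under
$\theta$ and $\theta^\circ$, and the case $t=0$ follows from Lemma~\ref{lem:star}.

Let $t\ge1$. Fix $T$ and $\varphi$, and define
\[
\mu=\max_\theta\E^T_\theta\varphi,\qquad
L=\Big\lceil\frac{2(\ell+D+2)}\varepsilon\Big\rceil,\qquad
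L'=\Big\lceil\frac{2(L+D+2)}\varepsilon\Big\rceil.
\]
For any $\theta$, Lemma~\ref{lem:expand} gives
\begin{equation}\label{eq:sum}
\E^T_\theta\varphi=\E^T_{\theta^\circ}\varphi+\sum_{(F,P,\theta')}\pm\,\Delta,
\qquad\text{where }\Delta=\E^T_0[\varphi\,\chi_F\Lambda_{\theta'}].
\end{equation}
We bound $\Delta$ for a fixed term of size $r$ with $c=|C|$ closed vertices.

\medskip\noindent\emph{Step 1: separating the vertices of $F$.}
As in color-coding \cite{ayz}, we give each vertex of $F$ its own class. Given $(U,s)$, draw
$U'$ uniformly among the subsets of $[n]\setminus U$ of size $\lfloor n/3\rfloor$ with
$s^{-1}(U')=V(F)$. Let $h=\lfloor|U'|/r\rfloor=\Theta(n)$. Draw $A=(A_i)_{i\in V(F)}$ uniformly
among the families of disjoint $h$-subsets of $U'$ with $s_i\in A_i$. Given $(U,s)$, these
choices are independent of $X$.

The permutations of $[n]$ act transitively on the possible quadruples $(U,s,U',A)$ and preserve
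their distribution. Hence that distribution is uniform, and:
\begin{enumerate}
\item[(i)] $(U',s)$ is distributed as in the experiment with $V(F)$ in place of $T$;
\item[(ii)] given $U$, $U'$, $A$ and the values of $s$ outside $V(F)$, the tuple $s|_{V(F)}$ is
uniform on $\prod_iA_i$.
\end{enumerate}

\noindent\emph{Step 2: averaging over the closed vertices.}
Obtain $\theta^*$ from $\theta'$ by setting to $0$ all pairs that meet $C$ or lie inside
$V(P)$. Write $\Lambda_{\theta'}=\Lambda_{\theta^*}w$, where $w$ is the product of the
nontrivial factors removed. The pairs of these factors lie inside $V(F)\cup T$, meet $V(F)$, and
are not edges of $F$. In particular $0\le w\le K$ for the constant $K=2^{(L+L'+\ell)^2}$.

Write $z=s|_T$ and $p=s|_{V(P)}$, and let $F-P$ consist of the edges of $F$ that are not in $P$.
Define
\[
\Gamma(p)=\avg_{s|_C\in\prod_{i\in C}A_i}\chi_{F-P}\,w.
\]
This quantity also depends on $z$, $A$ and $X$, and $|\Gamma(p)|\le K$. None of $\varphi$,
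$\chi_P$ and $\Lambda_{\theta^*}$ depends on $s|_C$. So (ii) gives
\begin{equation}\label{eq:delta}
\Delta=\E^T_{\theta^*}[\varphi\,\chi_P\,\Gamma(p)].
\end{equation}

Condition on $U$, $U'$, $A$ and the values of $s$ outside $C$. We claim that, whether
$\theta^*$ or $0$ is planted,
\begin{equation}\label{eq:gamma}
|\Gamma(p)|\le n^{-c/2+\eta}\quad\text{except with negligible probability.}
\end{equation}
For $c=0$ this follows from $K\le n^\eta$, so let $c\ge1$. Every edge of $F-P$ has a closed
endpoint. Hence all signs that can occur in $\chi_{F-P}$ are independent and uniform. None of
them occurs in $w$ for any choice of $s|_C$, because the classes are disjoint and $w$ uses no
edge of $F$. Condition on all other signs.

Every closed vertex lies on an edge of $F-P$, so different choices of $s|_C$ give different
monomials. Thus $\Gamma(p)$ is a polynomial of degree at most $c$ with $h^c$ coefficients, each
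at most $Kh^{-c}$ in absolute value. Its $L^2$ norm is at most $Kh^{-c/2}$. By
hypercontractivity and Markov's inequality, \eqref{eq:gamma} fails with probability
$O(n^{-\eta q})$ for every constant $q$. This proves the claim.

\medskip\noindent\emph{Step 3: finished and wide terms.}
Since $\varphi\ge0$, equations \eqref{eq:delta} and \eqref{eq:gamma} give
\begin{equation}\label{eq:easy}
|\Delta|\le n^{-c/2+\eta}\mu+\text{negligible}.
\end{equation}
There are polynomially many terms, so the negligible errors remain negligible after summing.
Apart from these errors, the finished terms, which have $c=r\ge2$, contribute at most
\[
\sum_{r=2}^{L+L'}O(k^r)\,n^{-r/2+\eta}\mu=O(n^{-3\eta})\,\mu.
\]
The wide terms have $c=L'$ and $r\le L+L'$. They contribute
\[
O\big(k^L(k/\sqrt n)^{L'}n^\eta\big)=O(n^{L+1-\varepsilon L'/2})=O(n^{-D-1}).
\]

\noindent\emph{Step 4: reducing a long term to the previous round.}
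Now let the term be long, so that $r=L+1+c$. The pattern $\theta^*$ vanishes inside $V(F)$.
Therefore, given $(U,s,U',A)$, the vector $X[U']$ is uniform and independent of the other signs.
Let $\mathcal A$ be the set that Lemma~\ref{lem:local} provides for $U'$. Define $\beta(p)$ as
the average of $\chi_P\Gamma(p)$ when $X[U']$ ranges over $\mathcal A$ and the other signs stay
fixed.

Condition on $(U,s,U',A)$, on the signs not inside $U'$, and on $\Pi_t$. This fixes $\varphi$,
because $U\cap U'=\emptyset$. The conditional expectation of $\chi_P\Gamma(p)$ is $\beta(p)$.
Hence \eqref{eq:delta} gives
\[
|\Delta|\le\E^T_{\theta^*}|\beta(p)|.
\]

Every sign in $\chi_P\Gamma(p)$ has an endpoint in $U'$. Together with Lemma~\ref{lem:local},
this shows that $\beta(p)$ is a function of
\[
U',\quad(X_v)_{v\in U'},\quad\Pi_{t-1},\quad p,\quad A,\quad z.
\]
We remove the last two arguments by setting
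\[
\psi=\frac1K\avg_A\ \max_z|\beta(p)|.
\]
Here $A$ ranges over the families of Step 1 with $s_i\in A_i$ for all $i\in V(F)$, and $z$
ranges over the injections $T\to[n]\setminus U'$. Then $\psi$ is a $(V(F),t-1)$-test, with $U'$
in the role of $U$.

Apply (i), and then the induction hypothesis with the constants $L+L'$ and $D'=L+L'+D+1$ in
place of $\ell$ and $D$. We obtain
\begin{equation}\label{eq:transfer}
|\Delta|\le K\,\E^{V(F)}_{\theta^*}\psi=O\big(\E^{V(F)}_0\psi+n^{-D'}\big).
\end{equation}

\noindent\emph{Step 5: bounding $\psi$ when nothing is planted.}
Now $X$ is uniform and independent of $(U',s,A)$. Given $U'$ and $A$, the tuple $p$ is uniform
on $\prod_{i\in V(P)}A_i$. Bounding the maximum over $z$ by a sum, we get
\begin{equation}\label{eq:null}
\E^{V(F)}_0\psi\le n^\ell\max_{U',A,z}\ \E_0\avg_p|\beta(p)|.
\end{equation}
Fix $U'$, $A$ and $z$, and condition on the signs not inside $U'$. The function $\beta$ is then
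determined by $\Pi_t$. For each possible value $\pi$ of $\Pi_t$, let $\sigma_\pi(p)$ be the sign
of $\beta(p)$. There are at most $2^B$ functions $\sigma_\pi$, and this family does not depend on
$X[U']$. Since $\beta(p)$ is the conditional expectation of $\chi_P\Gamma(p)$ given $\Pi_t$,
\[
\E\avg_p|\beta(p)|=\E\avg_p\sigma_{\Pi_t}(p)\,\Gamma(p)\,\chi_P
\le\E\max_\pi\Big|\avg_p\sigma_\pi(p)\,\Gamma(p)\,\chi_P\Big|.
\]

Condition further on all signs except those between consecutive classes along $P$. This fixes
the function $\Gamma$. By \eqref{eq:gamma} and a union bound over $p$, we have
$\max_p|\Gamma(p)|\le n^{-c/2+\eta}$ except with negligible probability over the conditioned
signs. In the exceptional case we bound the last maximum by $K$. Otherwise we apply
Lemma~\ref{lem:path} to the functions $n^{c/2-\eta}\sigma_\pi\Gamma$. With \eqref{eq:null}, this
gives
\[
\E^{V(F)}_0\psi=O\big(n^{\ell-c/2+\eta}(B/n^2)^{L/2}\big).
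\]

There are $O(k^{L+1+c})$ long terms with $c$ closed vertices, and $c$ is bounded by a constant.
By \eqref{eq:transfer} and \eqref{eq:range}, all long terms together contribute
\[
O\Big(kn^{\ell+\eta}\Big(\frac{k^2B}{n^2}\Big)^{L/2}+k^{L+L'}n^{-D'}\Big)
=O(n^{\ell+1-\varepsilon L/2}+n^{-D-1})=O(n^{-D-1}).
\]

\noindent\emph{Step 6: conclusion.}
Use \eqref{eq:sum} for a pattern that attains $\mu$. Lemma~\ref{lem:star} and Steps 3 and 5
give
\[
\mu\le(1+o(1))\,2^{\binom{|T|}2}\,\E^T_0\varphi+O(n^{-3\eta})\,\mu+O(n^{-D-1}).
\]
Solving for $\mu$ completes the induction.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $m$ and $\varepsilon>0$. Let $k\ge2$, $B\ge n$ and $k^2B\le n^{2-\varepsilon}$. For every
$m$-round protocol of cost at most $B$ and every pattern $\theta$ on $[k]$:
\begin{enumerate}
\item $\displaystyle\Adv_\theta(\Pi_m)\le(1+o(1))\frac{\binom k2}{\sqrt\pi\,n}$.
\item If $\hat S$ is a set of $q\ge1$ vertices determined by $\Pi_m$, then
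$\displaystyle\E_\theta|\hat S\cap s([k])|\le(1+o(1))\frac{kq}n$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $\varphi$ be a function of $\Pi_m$ with values in $[0,1]$. It is an
$(\emptyset,m)$-test. Consider \eqref{eq:sum} with $T=\emptyset$ and $D=1$, so that
$\theta^\circ=0$. By Steps 3 and 5 above, the wide and long terms contribute $O(n^{-2})$. By
\eqref{eq:easy}, the finished terms of size at least $3$ contribute $O(k^3n^{-3/2+\eta})$. Both
amounts are $o(k^2/n)$.

At most $\binom k2$ finished terms of size $2$ remain. In such a term, $F$ is an edge $ij$, and
$\theta'$ vanishes on all pairs that meet $\{i,j\}$. Averaging over $s_i$ and $s_j$ gives
$\Delta=\E_{\theta'}[\varphi\,\overline X]$, where $\overline X$ is the mean of the signs of the
$M=\binom{n-k+2}2$ pairs that avoid $s([k]\setminus\{i,j\})$. These signs are independent and
uniform under $\theta'$. Since $0\le\varphi\le1$ and $\overline X$ is symmetric, the central
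limit theorem gives
\[
|\Delta|\le\E\max(\overline X,0)=\frac{1+o(1)}{\sqrt{2\pi M}}=\frac{1+o(1)}{\sqrt\pi\,n}.
\]

2. For $i\in[k]$, the indicator $\varphi$ of $s_i\in\hat S$ is an $(\{i\},m)$-test with
$\E^{\{i\}}_0\varphi=q/n$. Apply Lemma~\ref{lem:main} with $\ell=1$ and $D=2$, and sum over $i$.
\end{proof}

\begin{remark}\label{rem:scope}
The bounds are uniform over protocols, so they also hold for protocols that use randomness
independent of the graph. The protocol model allows vertex identifiers, random features,
weights and widths that depend on $n$, and arbitrary global readouts between layers. It also
allows attention layers in which a vertex attends to all vertices, knowing which of them are its
neighbors. Thus Theorem~\ref{thm:main} covers every such architecture of fixed depth whose
vertex states have $b\ge1$ bits, provided $k^2b\le n^{1-\varepsilon}$. This includes mean and
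softmax aggregation, with any activation, in finite precision.
\end{remark}

\subsubsection*{Comparison to Edge Counting and to Color Refinement}
The following facts are essentially known. The second is the sampling algorithm of \cite{racz},
and the third follows from \cite{bes}. Short proofs are in the appendix.

\begin{lemma}\label{lem:upper}
\leavevmode
\begin{enumerate}
\item The number of edges has $\Adv_k\ge(1-o(1))\binom k2/(\sqrt\pi\,n)$ if $k=o(\sqrt n)$, and
$\Adv_k=1-o(1)$ if $k/\sqrt n\to\infty$.
\item If $k\ge10\log_2n$, a one-round protocol of cost $O(n^2\log^2n/k^2)$ has $\Adv_k=1-o(1)$.
\item If $k\ge3\log_2n$, then $\Adv_k(\mathrm{CR}^{(3)})=1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:gnn}
Fix $\varepsilon>0$ and an MP-GNN $N$. If $k\ge2$ and $k^2L_N(n)\le n^{1-\varepsilon}$, then
\[
\Adv_k(N)\le(1+o(1))\frac{\binom k2}{\sqrt\pi\,n},
\]
and a vertex chosen on the basis of the outputs of $N$ lies in the planted clique with
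probability at most $(1+o(1))k/n$.

In particular, this holds for all $2\le k\le n^{1/2-\varepsilon}$ if $N$ has logarithmic
aggregations and rational ReLU message and combination functions. A one-layer sum-aggregation
network attains the bound on the advantage. For $3\log_2n\le k\le n^{1/2-\varepsilon}$, every
such $N$ satisfies
\[
\lim_{n\to\infty}\Adv_k(N)=0,\qquad\text{while}\qquad
\lim_{n\to\infty}\Adv_k(\mathrm{CR}^{(3)})=1.
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:protocol}, and then Theorem~\ref{thm:main} with $\varepsilon/2$ in place
of $\varepsilon$. For logarithmic aggregations use $L_N(n)=O(\log n)$. Summing the constant
message $1$, followed by a sum readout, yields twice the number of edges. The remaining claims
follow from Lemma~\ref{lem:upper}.
\end{proof}

\section{Concluding Remarks}
The information lost in aggregation matters for a basic classification task on random graphs.
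Color Refinement detects planted cliques of logarithmic size, whereas networks with logarithmic
aggregations need size $n^{1/2-o(1)}$. Below that size, no choice of such aggregations, and no
fixed depth or width, improves asymptotically on the number of edges. By Remark~\ref{rem:scope},
the real-valued networks that match CR lose this task as well once their states are rounded to
$n^{o(1)}$ bits.

The proof leaves three questions open.
\begin{enumerate}
\item Does the bound hold for polynomially many rounds? Each step of our induction requires
longer paths and a smaller error from the preceding round, so the argument does not cover
recurrent networks.
\item How many bits are needed \emph{per vertex}? For $10\log_2n\le k\le n^{1/2-\varepsilon}$,
the total cost is $n^{2\pm o(1)}/k^2$. This forces $n^{1-o(1)}/k^2$ bits at some vertex, while
the sampling protocol uses $O((n/k)\log n)$ bits at each vertex that takes part.
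\item What can mean aggregation achieve in exact arithmetic? Its values may have $\Theta(n)$
bits, so it is covered here only after rounding.
\end{enumerate}

\appendix
\section{Hidden by Aggregation}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $Z$ be a linear combination of independent uniform signs with $\E Z^2\le W$, where $W>0$.
If $g$ is an independent standard Gaussian, then
\begin{equation}\label{eq:subg}
\E e^{Z^2/(4W)}=\E e^{gZ/\sqrt{2W}}\le\E e^{g^2/4}=\sqrt2.
\end{equation}

Fix $a\in\mathcal S$. We sum out the vertices of the path one at a time. Put $Z_0=a$, and define
\begin{align*}
Z_j(p_j,\dots,p_L)&=\sum_{p_{j-1}\in A_{j-1}}X_{p_{j-1}p_j}\,Z_{j-1}(p_{j-1},\dots,p_L)
&&(1\le j\le L),\\
W_j&=\max_{p_{j+1},\dots,p_L}\ \sum_{p_j\in A_j}Z_j(p_j,\dots,p_L)^2&&(0\le j\le L).
\end{align*}
Then $W_0\le h$.

Let $j\ge1$. Condition on the signs between $A_{i-1}$ and $A_i$ for all $i<j$, and fix
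$p_{j+1},\dots,p_L$. As $p_j$ varies, the $h$ variables $Z_j(p_j,\dots,p_L)$ use disjoint sets of
the remaining signs. So they are independent, and each has second moment at most $W_{j-1}$. By
\eqref{eq:subg} and Markov's inequality, their sum of squares exceeds $4(h+2B)W_{j-1}$ with
probability at most $2^{h/2}e^{-h-2B}\le e^{-2B}$. If $W_{j-1}=0$, this holds trivially.

Take a union bound over $j$, over the tuples $(p_{j+1},\dots,p_L)$, and over $a$. Since
$h\le B$, except with probability $Ln^Le^{-B}$ every $a\in\mathcal S$ has $W_L\le h(12B)^L$. In
that case the Cauchy--Schwarz inequality gives
\[
h^{-L-1}\Big|\sum_{p_L}Z_L(p_L)\Big|\le h^{-L-1}\sqrt{hW_L}\le(12B/h^2)^{L/2}.
\]
The left side is the absolute average in the lemma, which is always at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
Let $\rho$ be the density of $(U,s|_T,X)$ under $\theta^\circ$ with respect to its distribution
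under the zero pattern. It is the average of $\Lambda_{\theta^\circ}$ over all injective
placements of $[k]\setminus T$ in $[n]\setminus U$. For $i\notin T$ and $v\notin U$, put
\[
g_i(v)=\prod_{j\in T}(1+\theta_{ij}X_{vs_j})\in[0,2^\ell],\qquad
\overline g_i=\avg_{v\notin U}g_i(v).
\]
The factors for pairs inside $T$ multiply to at most $2^{\binom{|T|}2}$. Independent uniform
placements are injective with probability $1-O(k^2/n)$, and all factors are nonnegative.
Therefore
\[
\rho\le(1+O(k^2/n))\,2^{\binom{|T|}2}\prod_{i\notin T}\overline g_i.
\]

Under $\theta^\circ$, condition on $(U,s)$ and fix $i$. The variables $g_i(v)$ with
$v\notin U\cup s([k])$ are independent, bounded, and have mean $1$. At most $k$ other vertices
enter $\overline g_i$. By Hoeffding's inequality and a union bound over $i$, except with
negligible probability,
\[
\overline g_i\le1+n^{-1/2+\eta}+O(k/n)\qquad\text{for all }i\notin T.
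\]
Since $k\le n^{1/2-2\eta}$, this implies $\rho\le\kappa$ for a deterministic
$\kappa=(1+o(1))2^{\binom{|T|}2}$. Finally,
\[
\E^T_{\theta^\circ}\varphi\le\kappa\,\E^T_0\varphi+{\Pr}_{\theta^\circ}(\rho>\kappa).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
1. Put $M=\binom n2$ and $q=\binom k2$. Let $Y\sim\operatorname{Bin}(M-q,1/2)$ and
$Y'\sim\operatorname{Bin}(q,1/2)$ be independent. The edge count is distributed as $Y+Y'$
without the clique and as $Y+q$ with it. The test that accepts when the count exceeds $M/2$ has
advantage
\[
\Pr(M/2-q<Y\le M/2-Y').
\]
The interval contains $q-Y'$ integers. If $q=o(n)$, each has probability
$(1+o(1))\sqrt{2/(\pi M)}$ by Stirling's formula. As $\E(q-Y')=q/2$, the advantage is
$(1+o(1))q/(\sqrt\pi\,n)$. If $q/n\to\infty$, the two means differ by $q/2$ and both standard
deviations are at most $n$. Chebyshev's inequality then gives advantage $1-o(1)$.

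2. Let the first $\lceil10(n/k)\log_2n\rceil$ vertices write the subgraph that they induce. The
number of planted vertices among them is hypergeometric with mean at least $10\log_2n$. By
Chebyshev's inequality, it is at least $3\log_2n$ with probability $1-o(1)$. On the other hand,
the expected number of cliques of size $\lceil3\log_2n\rceil$ in $G(n,1/2)$ is $o(1)$.

3. With probability $1-o(1)$, the vertices of $G(n,1/2)$ have pairwise distinct colors
$\cre^{(2)}$ \cite{bes}, and the graph has no $k$-clique. For such a graph, each color
$\cre^{(3)}(v)$ names $v$ and its neighbors by their $\cre^{(2)}$ colors. So the output of
CR$^{(3)}$ determines the graph up to isomorphism, and no graph with a $k$-clique has the same
output.
\end{proof}

\end{document}
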